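# Minimum-Energy Graph Filter Banks: Consistency at a Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power spectral density (PSD) of a stationary graph process can be estimated from one realization with a bank of finite impulse response (FIR) graph filters. Marques, Segarra, Leus and Ribeiro proposed giving each filter unit gain at its own frequency and the least possible energy. This paper asks whether that design works on every graph, and how well. For every symmetric shift on $N$ nodes, a filter length computed from the eigenvalues gives mean squared error $O(\log\log N/\log N)$ per frequency, uniformly over Lipschitz PSDs. The rate is exact. Every large connected graph carries a symmetric shift for which no length does better, even for one fixed affine PSD. For normal directed shifts, the error can stay bounded away from zero at all lengths. The slow rate is caused by the energy minimization, since FIR filters of a fixed shape attain $O(N^{-2/3})$ on every symmetric shift.

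## I. Introduction

A random graph signal is stationary when its covariance is diagonalized by the graph Fourier transform, and the resulting eigenvalues form its PSD [1]–[3]. With a single realization, the periodogram has an error as large as the PSD itself, so frequencies must be averaged. In [1, Sec. IV-C] this is done with one FIR graph filter per frequency. Among the filters of length $L$ with unit gain at that frequency, the one of least energy is selected. The design has a closed form, adapts to the spectrum, and runs with $L-1$ local exchanges.

On the directed cycle, the design smooths the periodogram with the Fejér kernel, which is consistent when $L\to\infty$ and $L/N\to0$ [4]. For general graphs, [1] observes that the responses gather around the target eigenvalue and supports this numerically. We ask whether the observation amounts to a guarantee: *on an arbitrary graph, how accurate is the minimum-energy bank at its best length?*

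Two lines of earlier work are close. For filters obtained by translating a prescribed kernel, bias and variance are bounded in [3], [5]. Those bounds use the shape of the kernel, which is not available here. In the theory of orthogonal polynomials, the mean of our estimator is Nevai's operator, and concentration of the response as $L\to\infty$ is the Nevai condition [6], [7]. That condition holds for the Nevai class of a finite gap set [7], and in measure on the absolutely continuous part of any compactly supported measure [8]. It can fail at points of the support [7], [9]. These results concern one fixed measure of infinite support. Bounds that are uniform in the measure appear in [10], but they weight frequencies by the diagonal of the Christoffel–Darboux kernel. The estimation error weights all frequencies equally and also has a variance term. We know of no earlier consistency result, or matching lower bound, for this estimator on general graphs.

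Let $\mathcal R_L(\mathbf S,f)$ be the mean squared error per frequency for shift $\mathbf S$, PSD $f$ and length $L$, and let $\mathcal F$ be the Lipschitz class of Sec. II. Our main result is

$$\sup_{\mathbf S}\ \min_{L}\ \sup_{f\in\mathcal F}\ \mathcal R_L(\mathbf S,f)\ \asymp\ \frac{\log\log N}{\log N},\tag{1}$$

where $\mathbf S$ ranges over the symmetric shifts of norm at most one on any given connected graph with $N$ nodes. We first express the error through orthogonal polynomials (Sec. II). The upper bound follows from an inequality that limits the total leakage over any set of lengths (Sec. III). The lower bound comes from a spectrum on which every short filter bank is biased and every long one is noisy (Sec. IV). That section also treats directed shifts and gives a remedy. The construction is analyzed in the appendices.

**Notation:** Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. The polynomials of degree less than $L$ form the space $\mathcal P_L$.

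## II. Filter Banks and Orthogonal Polynomials

As in [1], a shift $\mathbf S$ is a matrix whose off-diagonal entries vanish outside the edges of the graph. Except in Prop. 4, $\mathbf S$ is real and symmetric, with eigenvalues $\lambda_1,\dots,\lambda_N\in[-1,1]$ and orthogonal eigenvector matrix $\mathbf V$. We observe one realization $\mathbf x\sim\mathcal N(\mathbf 0,f(\mathbf S))$. Its PSD is $p_k=f(\lambda_k)$ and its frequency representation is $\tilde{\mathbf x}=\mathbf V^H\mathbf x$. The class $\mathcal F$ consists of the 1-Lipschitz functions $f:[-1,1]\to[0,1]$.

Put $\mu=N^{-1}\sum_k\delta_{\lambda_k}$ and $\|h\|^2=\int|h|^2d\mu$. The *mass* of an eigenvalue $u$ is $w_u=\mu(\{u\})$.

A bank of filters $q_k(\mathbf S)$, each normalized to unit energy, produces the estimates

$$\hat p_k=\sum_lE_{kl}|\tilde x_l|^2,\qquad E_{kl}=\frac{|q_k(\lambda_l)|^2}{\sum_{i}|q_k(\lambda_i)|^2}.\tag{2}$$

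Thus $E_{kl}$ is the fraction of its energy that filter $k$ spends on frequency $l$.

**Definition 1** [1]. In the *minimum-energy bank of length $L$*, the polynomial $q_k$ minimizes $\|q\|$ over $q\in\mathcal P_L$ subject to $q(\lambda_k)=1$.

Let $\boldsymbol\Pi$ be the orthogonal projector onto the vectors $[h(\lambda_1),\dots,h(\lambda_N)]^T$ with $h\in\mathcal P_L$. The optimal response is the $k$th column of $\boldsymbol\Pi$ divided by $\Pi_{kk}\ge1/N$. Hence

$$E_{kl}=|\Pi_{kl}|^2/\Pi_{kk}.\tag{3}$$

The mean and variance formulas of [1, Prop. 6] give

$$\mathcal R_L(\mathbf S,f):=\frac1N\sum_k\mathbb E(\hat p_k-p_k)^2=\frac1N\sum_k\Big[\Big(\sum_lE_{kl}(p_l-p_k)\Big)^2+2\sum_lE_{kl}^2p_l^2\Big].\tag{4}$$

**Definition 2.** The *drift*, the *leakage* and the *variance factor* of the bank are

$$\beta_L(\lambda_k)=\sum_lE_{kl}(\lambda_l-\lambda_k),\quad \sigma_L^2(\lambda_k)=\sum_lE_{kl}(\lambda_l-\lambda_k)^2,\quad \nu_L=\frac1N\sum_{k,l}E_{kl}^2.\tag{5}$$

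The *mean leakage* is $\bar\sigma_L^2=\int\sigma_L^2\,d\mu$.

Fix the affine PSD $f_0(\lambda)=(3+\lambda)/4$, which belongs to $\mathcal F$. For all $f\in\mathcal F$, (4) yields

$$\mathcal R_L(\mathbf S,f)\le\bar\sigma_L^2+2\nu_L,\qquad \mathcal R_L(\mathbf S,f_0)\ge\tfrac1{16}\|\beta_L\|^2+\tfrac12\nu_L.\tag{6}$$

Since $E_{kk}=\Pi_{kk}$ and $E_{kl}\le\Pi_{ll}$, we also have

$$(\operatorname{rank}\boldsymbol\Pi/N)^2\le\nu_L\le\max_l\Pi_{ll}.\tag{7}$$

Let $N'$ be the number of distinct eigenvalues. The leakage vanishes for $L\ge N'$. For $j<N'$, let $P_j$ be the monic orthogonal polynomial of degree $j$ for $\mu$. It has the least norm among monic polynomials of that degree, and its zeros lie in the convex hull of the spectrum. Set

$$\varphi_j=\frac{P_j}{\|P_j\|},\qquad a_j=\frac{\|P_j\|}{\|P_{j-1}\|}=\int\lambda\varphi_j\varphi_{j-1}\,d\mu,\qquad K_L=\sum_{j<L}\varphi_j^2 .$$

Then $K_L(\lambda)=\max\{h(\lambda)^2:h\in\mathcal P_L,\ \|h\|=1\}$ and $\Pi_{kk}=K_L(\lambda_k)/N$. Two classical properties will be used [7], [11].

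**Property 1.** For $1\le L<N'$,

$$\beta_L=-\frac{a_L\varphi_L\varphi_{L-1}}{K_L},\qquad \sigma_L^2=\frac{a_L^2(\varphi_L^2+\varphi_{L-1}^2)}{K_L}.\tag{8}$$

**Property 2.** Every eigenvalue $u$ has $K_L(u)\le1/w_u$. Moreover, let $X$ be a set of $L$ distinct eigenvalues, with $\omega(\lambda)=\prod_{u\in X}(\lambda-u)$ and Lagrange basis $\ell_u(\lambda)=\omega(\lambda)/[(\lambda-u)\omega'(u)]$. Then

$$K_L(\lambda)\le\sum_{u\in X}\frac{\ell_u(\lambda)^2}{w_u},\qquad \frac1{\|P_{L-1}\|^{2}}\le\sum_{u\in X}\frac1{w_u\,\omega'(u)^2}.\tag{9}$$

Property 1 follows from orthogonality and the Christoffel–Darboux formula

$$N(\lambda_l-\lambda_k)\Pi_{kl}=a_L[\varphi_L(\lambda_l)\varphi_{L-1}(\lambda_k)-\varphi_{L-1}(\lambda_l)\varphi_L(\lambda_k)].$$

For (9), apply Cauchy–Schwarz to $h=\sum_uh(u)\ell_u$ and to its leading coefficient.

## III. Consistency for Symmetric Shifts

### A. A Leakage Budget

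By (8), leakage at a frequency is accompanied by growth of $K_L$ there. That growth is limited, because every $\varphi_j^2$ has integral one. This leads to a bound that does not depend on the graph.

**Proposition 1.** For every set $\mathcal B\subset\{1,\dots,N'-1\}$ of $T$ lengths,

$$\sum_{L\in\mathcal B}\bar\sigma_L^2\,\log\Big(1+\frac4{a_L^2}\Big)\le14\log(T+1).\tag{10}$$

*Proof:* Assume $T\ge1$ and put $u_L=\varphi_L^2/K_L$. List $\mathcal B$ as $L_1<\dots<L_T$ and let $s_i=1+\sum_{j\le i}\varphi_{L_j}^2$. Since $K_{L_i}\ge s_{i-1}$, we have $1+u_{L_i}\le s_i/s_{i-1}$. Telescoping and Jensen's inequality give

$$\sum_{L\in\mathcal B}\int\log(1+u_L)\,d\mu\le\log\int s_T\,d\mu=\log(T+1).\tag{11}$$

On the spectrum, $a_L^2u_L\le\sigma_L^2\le4$. Concavity of the logarithm therefore gives $a_L^2u_L\log(1+4/a_L^2)\le4\log(1+u_L)$. Also, $a_L^2\log(1+4/a_L^2)\le4$. By (8),

$$\sigma_L^2\log(1+4/a_L^2)\le4\log(1+u_L)+4\varphi_{L-1}^2/K_L .$$

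The last ratio equals $1$ for $L=1$. For $L\ge2$ it equals $u_{L-1}/(1+u_{L-1})\le\log(1+u_{L-1})$. Apply (11) to $\mathcal B$ and to $\{L-1:L\in\mathcal B,\ L\ge2\}$. The left side of (10) is then at most $4+8\log(T+1)\le14\log(T+1)$. ∎

Because $a_L\le1$, the weights in (10) exceed one. Hence, for $\epsilon\le1/2$, all but $O(\epsilon^{-1}\log\epsilon^{-1})$ lengths have mean leakage at most $\epsilon$. In this sense the bandpass behavior observed in [1] holds for every symmetric shift.

### B. Choice of the Filter Length

Small leakage controls only the bias. The weights in (10) allow the variance to be controlled as well, provided that we stop at the first good length.

**Proposition 2.** Let $N\ge16$ and $\epsilon=30\log\log N/\log N$. Let $L_*$ be the smallest length whose mean leakage is at most $\epsilon$. Then $L_*\le\log N$ and

$$\sup_{f\in\mathcal F}\mathcal R_{L_*}(\mathbf S,f)\le\frac{30\log\log N}{\log N}+\frac2{\sqrt N}.\tag{12}$$

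*Proof:* If $L_*=1$, then $\nu_1=1/N$ and (6) applies. Otherwise put $\Theta=\sum_{L<L_*}\log(1+4/a_L^2)$. Prop. 1 gives

$$L_*-1\le\Theta\le14\epsilon^{-1}\log L_* .$$

The function $(L-1)/\log L$ is increasing and exceeds $14/\epsilon$ at $L=\log N$. Thus $L_*\le\log N$, and so $\Theta\le\frac{14}{30}\log N$.

On the spectrum, $K_1=1$ and $K_{L+1}=(1+u_L)K_L\le(1+4/a_L^2)K_L$. It follows that $K_{L_*}\le e^\Theta\le\sqrt N$. By (7), $\nu_{L_*}\le N^{-1/2}$, and (6) completes the proof. ∎

The length $L_*$ depends only on the eigenvalues. No assumption is made on their spacing, their multiplicities or their limiting distribution.

## IV. Limits of the Minimum-Energy Design

### A. Two Ways to Fail

Energy is cheap at eigenvalues of small mass. A minimum-energy filter may therefore place a large gain on a few frequencies unrelated to its target.

*Ex. 1: An outlier causes variance.* The adjacency matrix of a Paley graph has the simple eigenvalue $\lambda_1=(N-1)/2$, and its other eigenvalues are $(-1\pm\sqrt N)/2$. Scaling does not affect (3), and for $L=2$ we have $\Pi_{kl}=1/N+2\lambda_k\lambda_l/(N^2-N)$. Hence $E_{k1}\to1/6$ for every $k\ne1$. Almost all the estimates share one noisy periodogram value, although their own eigenspaces have dimension $(N-1)/2$.

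*Ex. 2: A satellite causes bias.* Put mass of order one at $0$ and at $1$, and a small mass $w$ at $d$ and at $1+\eta d$, where $d,\eta\ll1$. A filter of length three can reach unit gain at $1+\eta d$ by having gain near one at $1$, at a cost of order one. It can also vanish at $0$ and $1$ and have gain of size $1/\eta$ at $d$, at a cost near $w/\eta^2$. When $w\ll\eta^2$ the second option wins, and the filter measures the PSD at the wrong end of the spectrum.

### B. A Matching Lower Bound

Each example spoils a single length. The two mechanisms can be arranged to spoil all lengths on the same graph.

**Proposition 3.** For all sufficiently large $N$, every connected undirected graph with $N$ nodes has a symmetric shift $\mathbf S$, with distinct eigenvalues in $[-1,1]$, such that:

(a) $\mathcal R_L(\mathbf S,f_0)\ge c\log\log N/\log N$ for every $L\ge1$.

(b) $\mathcal R_L(\mathbf S,f_0)\ge c$ for every $L\ge C\log N/\log\log N$.

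*Proof:* See Appendices A–E. ∎

Props. 2 and 3 establish (1). Since $f_0$ is fixed, knowing the true PSD when choosing $L$ would not improve the rate. Part (b) shows that the short filters of Prop. 2 are necessary. Already at length $\log N$, the error can have the same order as that of the raw periodogram.

The construction uses a parameter $m$ with $m^2\log m\asymp\log N$. Chebyshev nodes keep the squared bias above $c/m^2$ for about $m$ lengths. Next, order $m^2$ satellites of mass about $m^{-2}$ take turns at reproducing Ex. 2. Each turn sharpens the resolution of the polynomials by a power of $m$, so that at the end they resolve distances $N^{-C}$. From then on, nested versions of Ex. 1 keep the variance large.

### C. Directed Shifts

The design in [1] covers all normal shifts, with complex coefficients allowed in Def. 1. In that generality consistency is lost, even for unweighted graphs.

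**Proposition 4.** Let $2\mathbf S$ be the Kronecker product of the adjacency matrices of the directed $n$-cycle and the undirected triangle. For $f(\lambda)=|\lambda|$ and every $L$, the mean squared error per frequency is at least $1/54$.

*Proof:* The shift is normal. For each $n$th root of unity $\xi$, it has the eigenvalue $\xi$ once and $-\xi/2$ twice.

If $L\le n$, every $q(\lambda)=\sum_{i<L}\gamma_i\lambda^i$ satisfies $\sum_\xi|q(r\xi)|^2=n\sum_i|\gamma_i|^2|r|^{2i}$. Thus at least a third of its energy lies on the unit circle. The bias is at least $1/6$ at two thirds of the frequencies, which gives $1/54$.

If $L>n$, write $\hat p_k=\mathbf w^T\mathbf H\mathbf w$, where $\mathbf w$ is real white Gaussian noise and $\mathbf H\succeq0$ has eigenvalues $E_{kl}p_l$. The variance is $\operatorname{tr}\mathbf H^2+\operatorname{tr}(\mathbf H\overline{\mathbf H})\ge\operatorname{tr}\mathbf H^2\ge\Pi_{kk}^2/4$. Since $\operatorname{rank}\boldsymbol\Pi\ge N/3$, its average is at least $1/36$. ∎

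### D. Filters of a Fixed Shape

For symmetric shifts, the logarithmic rate is not a limitation of FIR filtering. The next result is the standard distribution-free bound for kernel regression [12, Ch. 5], applied to polynomial kernels in the spirit of [3]. We include it for comparison.

Write $\lambda_k=\cos\vartheta_k$ with $\vartheta_k\in[0,\pi]$, and let $\Phi(u)=[\sin(Lu/2)/(L\sin(u/2))]^2$.

**Proposition 5.** Define $q_k\in\mathcal P_L$ by $q_k(\cos\vartheta)=\Phi(\vartheta-\vartheta_k)+\Phi(\vartheta+\vartheta_k)$. For every $f\in\mathcal F$, the estimator (2) has mean squared error per frequency at most $C(L^{-2}+L/N)$. This is $O(N^{-2/3})$ for $L\asymp N^{1/3}$.

*Proof:* Split $[0,\pi]$ into $L$ equal bins, with $N_i$ angles in bin $i$. If $\vartheta_k$ and $\vartheta_l$ lie in bins $i$ and $j$, then $0\le q_k(\lambda_l)\le C(1+|i-j|)^{-2}$. If $i=j$, then $q_k(\lambda_l)\ge4/\pi^2$. Therefore

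$$E_{kl}\le C(1+|i-j|)^{-4}/N_i,\qquad|\lambda_k-\lambda_l|\le\pi(1+|i-j|)/L.$$

Summing over $k$ within each bin first gives $\bar\sigma_L^2\le C/L^2$. Likewise, $\nu_L\le N^{-1}\sum_k\max_lE_{kl}\le CL/N$. The first bound in (6) holds for any bank, and the claim follows. ∎

## V. Conclusion

The minimum-energy FIR bank is consistent for every symmetric shift, provided that its length is chosen from the spectrum. Its worst-case error at the best length has exact order $\log\log N/\log N$, while filters of a fixed shape achieve a polynomial rate. For normal directed shifts it can be inconsistent.

The lower bound is asymptotic, uses specially chosen weights, and concerns the common filter length of [1]. We have not determined the worst-case rate for unweighted undirected graphs, or for lengths that vary with the frequency.

## Appendices

The appendices prove Prop. 3. We construct the spectrum in $(-100,100)$ and rescale it at the end. Throughout, $N$ is large, $o(1)$ terms are uniform in all indices, and $A\simeq B$ means $A=(1+o(1))B$.

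### A. Construction of the Spectrum

The construction depends on a large Fibonacci number $m$, chosen below, and on an absolute constant $\kappa\in(0,1]$, chosen in Appendix C. Let $m'$ be the Fibonacci number preceding $m$, and let $\mathsf T_n$ be the monic Chebyshev polynomial of degree $n$.

**Parents.** Put $D=m+70$. The *outer parents* are $z_a=a+1$ for $1\le a\le70$. The *inner parents* are the zeros of $\mathsf T_m$, in the order

$$z_{70+i}=\cos\frac{\pi(2r_i+1)}{2m},\qquad r_i=im'\bmod m,\qquad1\le i\le m.$$

On $[0,\pi]$ we have $|\cos\vartheta-\cos\vartheta'|\ge2(\vartheta-\vartheta')^2/\pi^2$, so parents are at least $2/m^2$ apart. Let $\Delta_a=\prod_{i\le D,\,i\ne a}|z_a-z_i|$. Since $|\mathsf T_m'(\cos\vartheta)|=2^{1-m}m/\sin\vartheta$ at the zeros,

$$\Delta_a\ge\mathsf T_m(z_a)\ge1\ \ (\text{outer}),\qquad m2^{-m}\le\Delta_a\le Cm^22^{-m}\ \ (\text{inner}).\tag{13}$$

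There is an absolute $\zeta\in(0,1)$ with the following property. If $I$ consists of $n<D$ indices that are consecutive modulo $D$, and $a\notin I$, then

$$\prod_{i\in I}|z_a-z_i|\ge\begin{cases}\zeta^n&\text{if $a$ is cyclically adjacent to $I$,}\\ m^{-2}\zeta^n&\text{in general.}\end{cases}\tag{14}$$

To prove this, note that factors involving an outer parent are at least one. We may thus take $z_a$ inner and keep only the inner factors. The partial quotients of $m'/m$ are at most two, so the best-approximation property of convergents [13] gives $\operatorname{dist}(km'/m,\mathbb Z)\ge1/(4k)$ for $1\le k<m$. The angles indexed by $I$ are therefore $\pi/(4n)$-separated. In the adjacent case this remains true when the angle of $z_a$ is added.

The $(j+1)$th nearest of these angles is at least $j\pi/(8n)$ from that of $z_a$. Hence all factors but the nearest have product at least $\prod_{1\le j<n}j^2/(32n^2)\ge(32e^2)^{-n}$. The nearest factor is at least $2/m^2$ in general, and at least $1/(8n^2)$ in the adjacent case. This proves (14). We write $\alpha=m^{-0.1}/\zeta=o(1)$.

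**Roots.** The *roots* are $y_i=-3-i$ for $0\le i\le20$. With further points $z_j$ defined next, put

$$\rho(\lambda)=\prod_{i=0}^{20}(\lambda-y_i),\qquad\omega_n(\lambda)=\rho(\lambda)\prod_{j\le n}(\lambda-z_j).$$

Let $X_n$ be the set of the $n+21$ zeros of $\omega_n$.

**Satellites.** Put $M=(1+\lfloor D/60\rfloor)D$. An index $D<j\le M$, written as $j=rD+a$ with $1\le a\le D$, belongs to *round* $r$ and has parent $z_a$. Define $\tau_a=|\omega_{a-1}(z_a)|$ for $a\le D$, set $\tau_{D+1}=\kappa m2^{-m}$, and for $D+2\le j\le M$ set

$$\frac{\tau_j}{\tau_{j-1}}=\eta_j:=\begin{cases}m^{-0.1}&\text{in round }1,\\ m^{-0.2-6r/D}&\text{in round }r\ge2.\end{cases}\tag{15}$$

Thus $m^{-0.3}\le\eta_j\le m^{-0.1}$. The *satellites* are

$$z_j=z_a+d_j,\qquad d_j=\frac{\tau_j}{\Delta_a\tau_{j-D}}.$$

A parent and its satellites form a *family*. We claim that

$$d_j\le m^{-6},\qquad d_{j+D}\le m^{-6}d_j.\tag{16}$$

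By (14), $\tau_a\ge\zeta^{a-1}$, so $\Delta_ad_{D+a}\le m2^{-m}\alpha^{a-1}$. By (13), $d_{D+a}$ is at most $m2^{-m}$ for outer parents and at most $\alpha^{70}$ for inner ones. Both bounds are below $m^{-6}$.

Next, $d_{j+D}/d_j=\tau_{j+D}\tau_{j-D}/\tau_j^2$. For $j>2D$ this is a product of $D$ ratios $\eta_{i+D}/\eta_i\le m^{-6/D}$. For $j=D+a$, we have $\tau_{j+D}/\tau_j\le m^{-0.1(D+a)}$ and $\tau_a\le C^D$, so the ratio is at most $\kappa^{-1}(Cm^{-0.1})^D$. This proves (16). Together with (13), these estimates also give

$$\Delta_ad_j\le m2^{-m}\ \ (j\le D+70),\qquad\Delta_ad_j\le Cm^{-4}2^{-m}\ \ (j>D+70).\tag{17}$$

By (16), the distance between members of different families equals the distance between their parents, up to relative error $O(m^{-4})$. The distance between satellites $z_i,z_j$ of one family, with $i<j$, equals $d_i$ to the same accuracy. Our products have at most $m^2$ factors, so these replacements change them by a factor $1+o(1)$. In particular,

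$$|\omega_{j-1}(z_j)|\simeq\tau_a\Delta_a^r\,d_{D+a}d_{2D+a}\cdots d_j=\tau_j.\tag{18}$$

Finally, set $\tau_{M+1}=m^{-0.1}\tau_M$, define $t_0$ by $e^{-t_0}|\omega_M'(y_0)|=\tau_{M+1}$, and put $z_{M+1}=y_0+e^{-t_0}$. Since $1\le|\omega_M'(y_0)|\le C^M$, we have $t_0\asymp m^2\log m$. Choose the smallest large Fibonacci number $m$ for which $t_0\ge1000\log N$. Then

$$m^{-2}\asymp\frac{\log\log N}{\log N},\qquad N\le e^{0.001t_0},\qquad M=o(t_0).\tag{19}$$

Let $w=\lfloor N/m^2\rfloor/N$.

**Cells.** A *cell* with center $y$, exponent $t$ and size $n$ consists of two *clumps* of $n$ eigenvalues each, centered at $y\pm e^{-t}$, and two simple eigenvalues $y\pm\sqrt n\,e^{-t}$, called *outliers*. If $y$ is a root, the eigenvalues equal to $y$ also belong to the cell. Put $t_j=(3/2)^jt_0$, and let $G$ be the largest integer with $960\cdot2^G\le N$.

- The *bridge* is a cell with center $y_0$, exponent $t_0$ and size $wN$. Each of its clumps is one repeated eigenvalue. In particular, $z_{M+1}$ has mass $w$.
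- For $1\le i\le20$, *tree* $i$ has levels $g=0,\dots,G$. Level $g$ has $2^g$ cells of exponent $t_{i+20g}$ and size $6\cdot2^{G-g}-2$. The cell of level $0$ is centered at $y_i$. For $g<G$, each clump is a cell of level $g+1$. At level $G$, each clump is an eigenvalue of multiplicity four.

Every cell is symmetric about its center and lies within $\sqrt Ne^{-t}$ of it. The trees have total mass at most $1/4$. The clumps at any one level of a tree have total mass at least $c$, and $N'\ge2^G\ge cN$.

**Masses.** Each satellite has mass $w$, and each parent has mass $\lfloor N/(4D)\rfloor/N\asymp1/m$. At least $0.4N$ eigenvalues remain. They are divided as evenly as possible among the roots.

### B. Short Filters

We show that $\|\beta_L\|^2\ge c/m^2$ for $L\le D+21$. By (8),

$$a_L^2=-\int\lambda\,\beta_LK_L\,d\mu\le100\,\|\beta_L\|\,\|K_L\|.\tag{20}$$

It suffices to prove $\|K_{D+21}\|\le Cm$, and $\|P_L\|\asymp2^{-L}$ for $0\le L\le D+21$. The latter implies $a_L\ge c$.

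*Bound on $K_{D+21}$.* Apply (9) with $X=X_D$. Every node has $w_u\ge c/m$ and $|\omega_D'(u)|\ge m2^{-m}$, and at the nodes $K_{D+21}\le Cm$.

Let $\lambda$ be a satellite $z_j$ with $j>D+70$, or an eigenvalue in a cell. By (17) and (19), $|\omega_D(\lambda)|\le Cm^{-4}2^{-m}$. The Lagrange polynomial of its parent or root is $\simeq1$ at $\lambda$. All other nodes are at least $m^{-2}$ away, so their Lagrange polynomials are $O(m^{-3})$ there. Thus $K_{D+21}(\lambda)\le Cm$.

The remaining 70 satellites have $K_{D+21}\le1/w$. They contribute at most $70/w\le Cm^2$ to $\|K_{D+21}\|^2$.

*Lower bound on $\|P_L\|$.* For $L<m$, the polynomial $\mathsf T_L$ is the monic orthogonal polynomial of the uniform measure on the inner parents. Hence $\|P_L\|\ge c2^{-L}$.

For $L=D+21$, use (9) with $X=X_{D+1}$. At $z_1$ and $z_{D+1}$ we have $|\omega_{D+1}'|\simeq\kappa m2^{-m}$, and the masses are at least $w$. At the other $O(m)$ nodes, $|\omega_{D+1}'|\ge cm2^{-m}$, and the masses are at least $c/m$. Thus $\|P_{D+21}\|\ge c\kappa2^{-m}$. The boundedly many degrees in between follow from $\|P_{L+1}\|\le100\|P_L\|$.

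*Upper bound on $\|P_L\|$.* For $L<91$, use the monomial $\lambda^L$. Otherwise let $n=L-91\le m$ and use

$$h(\lambda)=\mathsf T_n(\lambda)\,\rho(\lambda)\prod_{a\le70}(\lambda-z_a).$$

The inner families lie in $[-1,1]$, where $|h|\le C2^{-n}$. On the cells, $|h|\le C^me^{-0.9t_0}\le2^{-m}$. The outer parents are zeros of $h$.

For $\lambda\ge1$, the quantity $2^n\mathsf T_n(\lambda)$ is nondecreasing in $n$. So at a satellite $z_j$ of an outer parent $z_a$, (13) gives $|h(z_j)|\le C2^{m-n}\Delta_ad_j$. By (17), this is at most $Cm2^{-n}$ at 70 points of mass $w\le m^{-2}$, and at most $C2^{-n}$ at the others. Therefore $\|P_L\|\le\|h\|\le C2^{-L}$.

### C. Intermediate Filters

Let $L=n+21$ with $D<n\le M$. We show that the filter for $z_{n+1}$ spends most of its energy on $z_n$. In this appendix, $c$ and $C$ do not depend on $\kappa$. Two estimates are needed:

$$\|\omega_{n-1}\|^2\simeq w\tau_n^2,\tag{21}$$

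$$\sum_{u\in X_n\setminus\{z_n\}}\frac1{w_u\,\omega_{n+1}'(u)^2}\le\frac{C\kappa^2+o(1)}{w\tau_n^2}.\tag{22}$$

*Proof of (21).* The polynomial vanishes on $X_{n-1}$, and $z_n$ contributes $\simeq w\tau_n^2$ by (18). The other contributions are $o(w\tau_n^2)$:

- For a satellite with $n<j<n+D$, (14), (15) and (18) give
$$|\omega_{n-1}(z_j)|=\frac{|\omega_{j-1}(z_j)|}{\prod_{i=n}^{j-1}|z_j-z_i|}\le2\tau_n\alpha^{j-n}.$$
- Every later satellite is $z_{j+rD}$ with $n\le j<n+D$ and $r\ge1$. Its value of $|\omega_{n-1}|$ is that of $z_j$ multiplied by a factor $\simeq d_{j+rD}/d_j\le m^{-6r}$.
- The bridge contributes $\simeq4we^{-2t_0}\omega_{n-1}'(y_0)^2\le4w\tau_{M+1}^2\le4m^{-0.2}w\tau_n^2$.
- On the trees, $|\omega_{n-1}|\le C^M\sqrt Ne^{-1.5t_0}\le e^{-1.4t_0}$, whereas $\tau_n\ge e^{-t_0}$.

*Proof of (22).* First let $n<M$ and put $b=n+1$. Consider a family with a satellite in $X_b$, and let $z_j$ be the last one. Then $b-D<j\le b$, and (14) and (18) give

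$$|\omega_b'(z_j)|\ge\tfrac12\tau_j\zeta^{b-j}.$$

Let $e_1>\dots>e_r$ be the offsets of the family's satellites in $X_b$. The product of distances within the family is $\simeq e_1\cdots e_r$ at the parent and at $z_j$. At the satellite with offset $e_i$, $i<r$, it is $\simeq e_1\cdots e_{i-1}e_i^{r-i+1}$, which is larger by a factor of at least $m^6$. The remaining product is the same for all members, up to $1+o(1)$. The parent has mass at least $cmw$. Consequently, the members other than $z_j$ together contribute at most $C/m$ times $1/(w\,\omega_b'(z_j)^2)$.

We now bound the sum in (22) in units of $1/(w\tau_n^2)$.

- Families with $j<n$ contribute at most $C\sum_{i\ge1}\alpha^{2i}=o(1)$.
- For $j=n$ and $j=n+1$, the point $z_j$ is absent from the sum. The rest of these two families contributes at most $Cm^{-1}(\tau_n/\tau_{n+1})^2\le Cm^{-0.4}$.
- Roots, and outer parents with no satellite in $X_b$, have $|\omega_b'|\ge1/2$. They contribute $o(1)$, because $w\tau_n^2\le4^{-m}$.
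- Inner parents with no satellite in $X_b$ occur only if $b=D+k$ with $2\le k<D$. For them,
$$|\omega_b'(z_a)|\ge\tfrac12\Delta_a\prod_{i\le k}|z_a-z_i|.$$
The product is at least $1$ for $k\le70$, and at least $m^{-2}\zeta^k$ otherwise. Also, $\sum_a1/(w_{z_a}\Delta_a^2)\le C4^m$ and $w\tau_n^2\le\kappa^24^{-m}m^{-0.2(k-2)}$. Their contribution is at most $C\kappa^2$ for $k\le70$, and at most $Cm^{4.4}\alpha^{2k}=o(1)$ for $k>70$.

Now let $n=M$. Every node $u\ne y_0$ has $|\omega_{M+1}'(u)|\ge|\omega_M'(u)|$, so the same estimates apply with $b=M$. The node $y_0$ has mass at least $c$ and $|\omega_{M+1}'(y_0)|=m^{-0.1}\tau_M$. It contributes $O(wm^{0.2})=o(1)$ units. This proves (22).

*The drift.* Let $\ell_u$ be the Lagrange basis for $X_n$, and write $\lambda=z_{n+1}$ and $\ell=\ell_{z_n}=\omega_{n-1}/\omega_{n-1}(z_n)$. By (18) and (21), $\|\ell\|^2\simeq w$. The minimum-energy filter $q$ for $\lambda$ thus satisfies

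$$\|q\|\le(1+o(1))\sqrt w/|\ell(\lambda)|.$$

We have $|\ell_u(\lambda)|=|\omega_n(\lambda)/\omega_{n+1}'(u)|$ and $|\omega_{n+1}'(z_n)|\le C\tau_n$. Hence (22) gives

$$\sum_{u\ne z_n}\ell_u(\lambda)^2/w_u\le(C\kappa^2+o(1))\,\ell(\lambda)^2/w.$$

Applying Cauchy–Schwarz to the terms $u\ne z_n$ in $1=\sum_uq(u)\ell_u(\lambda)$, we obtain $|q(z_n)\ell(\lambda)|\ge1-C\kappa-o(1)$. The energy fraction on $z_n$ is therefore

$$w\,q(z_n)^2/\|q\|^2\ge1-C\kappa-o(1).$$

By (14), or directly when $n=M$, $|z_n-z_{n+1}|\ge\zeta-o(1)$. Fix $\kappa$ small enough that these two facts force $|\beta_L(z_{n+1})|\ge\zeta/2$. Since $z_{n+1}$ has mass $w$, it follows that $\|\beta_L\|^2\ge c/m^2$.

### D. Long Filters

We show that $\nu_L\ge c/m^2$ for $L\ge M+22$, and that $\nu_L\ge c$ for $L\ge M+43$. For $L\ge N'$ this follows from (7), so assume $L<N'$. Put $\theta=-\log\|P_L\|$.

Write $L=M+22+21k+i$ with $0\le i\le20$. The monic polynomial $\omega_M(\lambda)(\lambda-y_0)\rho(\lambda)^k\lambda^i$ vanishes at all eigenvalues outside the cells. On the cells $|\rho|\le e^{-0.9t_0}$. The product of its other factors is at most $C^MNe^{-2t_0}$ on the bridge and $C^M\sqrt Ne^{-1.5t_0}$ on the trees. By (19),

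$$\theta\ge(1.4+0.9k)t_0,\qquad\text{and hence}\qquad L=o(\theta).\tag{23}$$

Let $j\in\{0,\dots,20(G+1)\}$ be the largest index with $1.2t_j\le\theta$, and put $t=t_j$. Then $j\ge1$ if $L\ge M+43$. Also, $\theta<1.8t$ unless $j$ is the last index.

Fix a cell $\mathcal C$ of exponent $t$, with center $y$ and level $g$, taking $g=0$ for the bridge. Put $\psi(\lambda)=(\lambda-y)e^t$. Let $\mathbf I_{\mathcal C}$ be the coordinate projector onto the frequencies of the cell. Let $\mathbf U$ be the orthogonal projector onto the span of the vectors $1_{\mathcal C}$ and $\psi1_{\mathcal C}$. These vectors are orthogonal by symmetry and have Euclidean norm at least one.

*Step 1: Affine responses on $\mathcal C$ are available.* Let $Z$ consist of the centers, other than $y$, of the inclusion-maximal cells of exponent at least $t$, together with the distinct eigenvalues lying in no such cell. Every eigenvalue outside $\mathcal C$ is within $\sqrt Ne^{-t}$ of $Z$, and $|Z|\le M+C2^g$.

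Put $A=(3/2)^{20}>3000$. For $1\le r\le g$, the ancestor $r$ levels above $\mathcal C$ has exponent $t/A^r$. At most $2^{r+1}$ points of $Z$ come from that ancestor but not from its clump containing $\mathcal C$. Each is at least $\frac12e^{-t/A^r}$ from $y$. All other points of $Z$ are at least $1/2$ from $y$. Since $2^g\le t/t_0$,

$$\sum_{z\in Z}\log\frac{300}{|y-z|}\le C(M+2^g)+2t\sum_{r\ge1}(2/A)^r\le0.005t.\tag{24}$$

Define $F(\lambda)=\prod_{z\in Z}[(\lambda-z)/(y-z)]^2$. By (24):

- $|F|\le e^{0.01t}$ on the complex disc $|\lambda|\le200$.
- $|F|\le Ne^{-1.99t}$ at eigenvalues outside $\mathcal C$.
- $|F-1|\le\sqrt Ne^{-0.99t}$ on $\mathcal C$, by $F(y)=1$ and Cauchy's estimate.

Thus, for $\phi\in\{1,\psi\}$, we have $|\phi F-\phi1_{\mathcal C}|\le e^{-0.9t}$ on the spectrum and $|\phi F|\le e^{1.02t}$ on the disc.

Divide by $P_L$ to write $\phi F=QP_L+h$ with $h\in\mathcal P_L$. The quotient is

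$$Q(\lambda)=\frac1{2\pi\mathrm i}\oint_{|\xi|=200}\frac{\phi(\xi)F(\xi)}{P_L(\xi)(\xi-\lambda)}\,d\xi .$$

As $|P_L|\ge1$ on the circle, $|Q|\le2e^{1.02t}$ on the spectrum. Therefore $\|\phi F-h\|\le2e^{1.02t-\theta}\le2e^{-0.18t}$. By (19), in operator norm,

$$\|(\mathbf I-\boldsymbol\Pi)\mathbf U\|\le N^{-10}.\tag{25}$$

If $j$ is the last index, (25) holds for $2^G$ disjoint cells. Then $\operatorname{tr}\boldsymbol\Pi\ge2^G\ge cN$, and (7) gives $\nu_L\ge c$. We may therefore assume $\theta<1.8t$.

*Step 2: Every available response is almost affine on $\mathcal C$.* For $r<L$, we have $|P_r|\le300^r$ on the disc and $\|P_L\|\le100^{L-r}\|P_r\|$. By (23), every $h\in\mathcal P_L$ with $\|h\|\le1$ then satisfies

$$|h|\le L\,300^Le^\theta\le e^{1.81t}$$

on the disc. On $\mathcal C$, it differs from its first-order Taylor polynomial at $y$ by at most $Ne^{-0.19t}$. Hence $\|(\mathbf I_{\mathcal C}-\mathbf U)\boldsymbol\Pi\|\le N^{-10}$. Combining this with the transpose of (25) gives

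$$\|\mathbf I_{\mathcal C}\boldsymbol\Pi-\mathbf U\|\le2N^{-10}.\tag{26}$$

*Step 3: The outliers attract energy.* Let $n$ be the size of $\mathcal C$, and let $|\mathcal C|\ge2n$ be its number of eigenvalues. The function $\psi$ equals $\pm1+o(1)$ on the clumps, $\pm\sqrt n$ at the outliers, and zero at the center. For frequencies $k,l$ of the cell,

$$U_{kl}=\frac1{|\mathcal C|}+\frac{\psi(\lambda_k)\psi(\lambda_l)}{(4+o(1))n}.$$

Take $k$ in a clump, and let $l$ be the outlier on the same side. Then $U_{kl}\ge(1/4-o(1))/\sqrt n$ and $U_{kk}\le(3/4+o(1))/n$. By (3) and (26), $E_{kl}\ge1/13$.

This holds in every cell of exponent $t_j$. The clumps of these cells have total mass $2w$ if $j=0$, and at least $c$ if $j\ge1$. Both bounds on $\nu_L$ follow.

### E. Proof of Prop. 3

Divide the spectrum by 100. This leaves every $E_{kl}$ unchanged and divides the drift by 100. Appendices B–D cover all lengths, so (6) and (19) give (a) and (b) for this spectrum.

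Next, perturb the eigenvalues so that they are distinct. For $L\le N'$ the $N\times L$ Vandermonde matrix has full column rank, so $\boldsymbol\Pi$ and the error depend continuously on the eigenvalues. A small enough perturbation preserves these finitely many bounds up to a factor of two. For larger $L$, the perturbed projector has rank at least $N'\ge cN$, and (6) and (7) apply.

Finally, for any connected graph on $N$ nodes and any $N$ distinct real numbers, there is a real symmetric matrix with those eigenvalues whose nonzero off-diagonal entries correspond exactly to the edges [14]. This matrix is the required shift. ∎
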